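\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ein}{E_{\mathrm{in}}}
\newcommand{\Efin}{E_{\mathrm{fin}}}

\begin{document}
\title{A sharp lower bound on the seed of small-amplitude waves in a finite-horizon kinetic mean-field game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the kinetic Czir\'ok mean-field game of Grover and Huo, the linearization at the ordered state acquires imaginary eigenvalues when the unit cost of control $r$ falls to a critical value $r_c$. This has been interpreted as a transition to travelling waves. We study how far the interpretation extends to a finite horizon, taking the value function of the ordered state as terminal cost. We prove that the linearized game is uniquely solvable for every $r$ and every horizon, so no equilibrium bifurcates from the ordered state. For almost all noise and propulsion parameters, and $r$ slightly below $r_c$, we then prove a nonlinear lower bound that is uniform in the horizon. Among equilibria whose local mean speed stays in a fixed neighborhood of the ordered value, an amplitude of order $\sqrt{r_c-r}$ requires an initial perturbation of order at least $r_c-r$. We construct equilibria that attain this order.
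\end{abstract}

\maketitle

\begin{quotation}
Does a uniform flock of optimizing agents break into waves by itself once control is cheap enough? In an ordinary pattern-forming instability, a tiny disturbance suffices if one waits. We study a flocking game with a terminal cost under which the uniform flock is an exact equilibrium. For typical parameters, small travelling waves exist just past the threshold. However, as long as the population stays near the uniform flock, a wave of given size can be reached only from a disturbance of definite size, no matter how long the game lasts.
\end{quotation}

\section{Introduction}

Our subject is the onset of waves in a population of non-cooperative motile agents. In the kinetic Czir\'ok model \cite{czirok,garnier}, the state of uniform motion can become linearly unstable, and small perturbations then grow exponentially. Grover and Huo \cite{gh} introduced a mean-field game (MFG) counterpart, in which each agent controls its acceleration at unit cost $r$. They showed, under an invertibility assumption, that the ordered state is linearly stable on the infinite horizon when there are no imaginary eigenvalues. Numerically, they found that two eigenvalues collide on the imaginary axis at $r=r_c$ and then separate along it. For $r<r_c$ they obtained travelling waves from computations on a long finite horizon.

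Imaginary eigenvalues produce no growth, so their significance depends on the boundary conditions in time. In the non-monotone games studied by Cirant \cite{cirant}, they cause resonances: nontrivial equilibria bifurcate from the constant state at an infinite sequence of horizons, with exactly constant data. Finite-horizon bifurcations in other games were found by Rezaei Lori and Grover \cite{lori1,lori2}. In the opposite direction, estimates uniform in the horizon are known under mild non-monotonicity or a local coercivity condition \cite{cp,cdb,gkm}, where perturbations decay exponentially away from the endpoints. Karuturi \cite{karuturi} studies how this decay is lost at a stationary bifurcation. These works suggest that the result of Grover and Huo should improve to a statement about spontaneous symmetry breaking on long horizons.

We show that, near the ordered state, it does not. Throughout, the terminal cost is the value function of the ordered state. First, the linearized finite-horizon game has only the zero solution, for all $r$ and all horizons (Theorem \ref{thm:linear}). Second, suppose that the eigenvalue collision is simple, which we prove for almost all parameters. Consider equilibria in a neighborhood of the ordered state that is independent of the horizon and of $r$ near $r_c$. For $r<r_c$ and a small constant $c$, an initial perturbation of size $\epsilon\le c(r_c-r)$ produces an amplitude of at most $C\epsilon/\sqrt{r_c-r}$ (Theorem \ref{thm:seed}). Third, under the same assumption this bound is attained up to a constant, and the neighborhood contains travelling waves of amplitude comparable to $\sqrt{r_c-r}$ (Theorem \ref{thm:sharp}).

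The new ingredient is a conserved quadratic form of the linearized game. It vanishes under the final condition and is strictly positive under the initial condition. We know of no nonlinear version of this form, so we use time-reversal symmetry to carry the obstruction across long horizons. The other tools are classical: the Cole--Hopf form of quadratic MFGs \cite{usg}, center manifolds \cite{vi}, reflection arguments for reversible systems \cite{devaney,ip}, and the argument behind Coburn's lemma on Toeplitz operators \cite{coburn}.

\section{The Czir\'ok game revisited}

Agents move on a circle of length $l>2$ according to $dx=u\,dt$, $du=\alpha\,dt+\sigma\,dW$, with $\sigma>0$. If $\rho(t,x,u)$ is their density, the running cost is $(u-G(J(t,x)))^2+r\alpha^2$, where
\begin{equation}
J(t,x)=\frac l2\int_{|x'-x|\le1}\int_{\mathbb R}u\rho(t,x',u)\,du\,dx',
\qquad G(u)=\frac{h+1}{5}u-\frac{h}{125}u^3 .
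\end{equation}
We assume $h>4$. Then $\xi=5\sqrt{(h-4)/h}$ is a fixed point of $G$, with $a=G'(\xi)=(13-2h)/5<1$. The ordered state $\rho_\xi$ is uniform in $x$ and Gaussian in $u$, with mean $\xi$ and variance $s^2=\sigma^2\sqrt r/2$. Its relative value function is $H_\xi=\sqrt r(u-\xi)^2$.

We prescribe an initial density and take $H_\xi$ as the terminal cost. The perturbation of the value function thus vanishes at the final time, as it does at $t=\infty$ in the stability definition of Ref.~\onlinecite{gh}.

\subsection{Cole--Hopf variables}

We measure time, including the horizon $T$, in units of $\sqrt r$, and set
\[
w=\frac{u-\xi}{s},\qquad M=\frac{\xi}{s},\qquad \kappa=\frac{2\pi s\sqrt r}{l}.
\]
Let $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$ be $2\pi/l$ times the position in the frame moving at speed $\xi$. An agent in the ordered state follows
\begin{equation}
d\theta=\kappa w\,dt,\qquad dw=-w\,dt+\sqrt2\,dW.\label{eq:ou}
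\end{equation}
The invariant law $\nu$ is the product of the uniform law and the standard Gaussian $\gamma$. We write $\nu[\cdot]$ and $\langle\cdot\rangle$ for the means under $\nu$ and $\gamma$. The symbol $\E$ refers to the stationary process (\ref{eq:ou}), and $\E_0$ conditions on its starting point. Put
\[
p=\frac{\rho}{\rho_\xi},\qquad j=\frac{J-\xi}{s},\qquad
v=\frac{G(\xi+sj)-\xi}{s}=aj+O(j^2),\qquad U=\frac{vw}{2}-\frac{v^2}{4}.
\]
Write the value function as $H_\xi-2r\sigma^2\log\psi$, up to a function of time, and write $p=\varphi\psi$. With $\mathcal L=\partial_w^2-w\partial_w$, the Fokker--Planck and Hamilton--Jacobi--Bellman equations become
\begin{equation}
\partial_t\varphi=(\mathcal L-\kappa w\partial_\theta+U)\varphi,\qquad
-\partial_t\psi=(\mathcal L+\kappa w\partial_\theta+U)\psi,\label{eq:ch}
\end{equation}
with $\psi(T)=1$ and $\varphi(0)\psi(0)=p_0$. Solutions are understood in the mild sense. By the Feynman--Kac formula, the best response to a given $j$ produces the local mean speed
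\begin{equation}
\mathcal F(j,p_0)(t,\theta)=\E\Big[\tfrac l2\,\mathbf 1_{|\theta_t-\theta|\le2\pi/l}\,(M+w_t)\,p_0(\theta_0,w_0)\frac{e^{I}}{\E_0e^{I}}\Big]-M,\label{eq:F}
\end{equation}
where $I=\int_0^TU(t,\theta_t,w_t)\,dt$.

\begin{definition}
Let $p_0\in L^4(\nu)$ be a probability density with respect to $\nu$. An equilibrium is a fixed point $j\in C([0,T]\times\mathbb T)$ of $\mathcal F(\cdot,p_0)$. Its amplitude is $\|j\|_\infty=\sup_{t,\theta}|j|$, and its seed is $\epsilon=\|p_0-1\|_{L^4(\nu)}$.
\end{definition}

The variable $\int_0^T|w_t|\,dt$ has all exponential moments, and $1/\E_0e^I\le\E_0e^{-I}$. Hence $j\mapsto e^I/\E_0e^I$ is smooth with values in every $L^n$, $n<\infty$. The random variable $\mathbf 1_{|\theta_t-\theta|\le2\pi/l}(M+w_t)$ is continuous in $(t,\theta)$ with values in $L^2$. It follows that $\mathcal F$ is smooth and maps bounded sets to bounded equicontinuous sets. In particular,
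\begin{equation}
\mathcal F(j,p_0)=\mathcal K_Tj+O(\|j\|_\infty^2+\epsilon),\label{eq:expand}
\end{equation}
where $\mathcal K_T$ is a compact linear operator of norm $O(T)$. These bounds are uniform for bounded $j$ and $T$. All constants in this subsection are locally uniform in $r$.

For long horizons we rescale $\varphi$ and $\psi$ to have mean one, and call the results $1+f$ and $1+g$. Then $p=(1+f)(1+g)/(1+\nu[fg])$, and
\begin{equation}
\begin{aligned}
\partial_tf&=(\mathcal L-\kappa w\partial_\theta)f+\big(U-\nu[U(1+f)]\big)(1+f),\\
-\partial_tg&=(\mathcal L+\kappa w\partial_\theta)g+\big(U-\nu[U(1+g)]\big)(1+g).
\end{aligned}\label{eq:fg}
\end{equation}
Let $X^\pm$ consist of the real functions in $L^2((1+|w|)^{\pm1}\nu)$ with $\nu$-mean zero, and let $Z^\pm=X^\pm\times X^\pm$. Unmarked norms refer to $X^+$ or $Z^+$. The interaction kernel is bounded, so $j\in C(\mathbb T)$ is an analytic function of $z=(f,g)$ near $0\in Z^+$. Thus Eqs.~(\ref{eq:fg}) take the form
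\begin{equation}
\dot z=\Lambda z+N(z),\label{eq:abstract}
\end{equation}
where $N:Z^+\to Z^-$ is analytic near $0$ and vanishes to second order. This equation commutes with translations in $\theta$. Since the kernel is even, it is also reversible: if $z(t)$ is a solution, so is $\mathcal Rz(-t)$, where
\[
\mathcal R(f,g)(\theta,w)=(g,f)(-\theta,w).
\]

On the Fourier mode $e^{ik\theta}$, the operator $\mathcal L-\kappa w\partial_\theta$ acts as $L_k=\mathcal L-iqw$, with $q=k\kappa$. Given $w_0$ and $w_t$, the integral of $w$ over $[0,t]$ is Gaussian with mean $(w_0+w_t)\vartheta$ and variance $2t-4\vartheta$, where $\vartheta=\tanh(t/2)$. Therefore (compare Ref.~\onlinecite{gm})
\[
e^{tL_k}=e^{-q^2(t-2\vartheta)}\,e^{-iq\vartheta w}\,e^{t\mathcal L}\,e^{-iq\vartheta w}.
\]
By Jensen's inequality, $e^{t\mathcal L}$ is uniformly bounded on $L^2((1+|w|)\gamma)$. Also, $we^{t\mathcal L}$ has norm at most $C(1+t^{-1/2})$ on $L^2(\gamma)$. Use the Cauchy--Schwarz inequality, duality, and for $k=0$ the spectral gap of $\mathcal L$. For both semigroups $S_\pm(t)=e^{t(\mathcal L\pm\kappa w\partial_\theta)}$ this gives
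\begin{equation}
\|S_\pm(t)\|_{X^+\to X^+}+\sqrt t\,\|S_\pm(t)\|_{X^-\to X^+}\le Ce^{-\beta_0t},\qquad \beta_0=\tfrac12\min(1,\kappa^2).\label{eq:semigroup}
\end{equation}

\begin{lemma}\label{lem:pointwise}
There are $\delta_1,C>0$, independent of $T$, with the following property. Suppose that $|v(t,\theta)|\le m(t)\le\delta_1$, where $m>0$ is Lipschitz and $|\dot m|\le\beta_0m/2$.

(a) If $g(T)=0$, then $|\log(1+g)|\le Cm(t)(1+|w|)$ for $t\le T$. The same bound holds if instead $g$ is defined for all later times with $\|g\|\le\delta_1$. The time-reversed statements hold for $f$.

(b) If $v$ comes from an equilibrium with $\epsilon\le\delta_1$, then
\[
\|f(0)+g(0)\|\le C(\epsilon+m(0)^2),\qquad \sup_t\|z(t)\|\le C(\epsilon+\sup m).
\]
\end{lemma}

\begin{proof}
Let $g(T)=0$. Duhamel's formula and Eq.~(\ref{eq:semigroup}) give
\[
\|g(t)\|\le C\int_t^T(\tau-t)^{-1/2}e^{-\beta_0(\tau-t)}m(\tau)(1+\|g(\tau)\|)^2d\tau .
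\]
A continuity argument yields $\|g(t)\|\le Cm(t)$. Hence $V=U-\nu[U(1+g)]$ satisfies $|V|\le Cm(1+|w|)$. Along Eq.~(\ref{eq:ou}), the process $e^{\int V}(1+g)$ is a martingale.

If the process starts with $|w|\le1$, its law after unit time has a uniformly bounded density with respect to $\nu$. Evaluating the martingale at time $\min(t+1,T)$ therefore gives $|g|\le Cm(t)$ on $|w|\le1$. On $|w|\ge1$, the functions $\chi_\pm=e^{\pm C_1m(t)|w|}$ satisfy
\[
(\partial_t+\mathcal L+V)\chi_\pm=\big(\pm C_1(\dot m-m)|w|+C_1^2m^2+V\big)\chi_\pm .
\]
Take $C_1$ large and then $\delta_1$ small. Then $\chi_+$ is a supersolution and $\chi_-$ is a subsolution. They enclose $1+g$ where $|w|=1$ or $t=T$, so by optional stopping they enclose it on all of $|w|\ge1$.

By the same Duhamel estimate, two small solutions for the same $v$ approach each other exponentially as $t$ decreases. A small solution defined for all later times is thus the limit of those with $g(T)=0$ as $T\to\infty$, and inherits their bound. Applying $\mathcal R$ gives the statements for $f$.

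For (b), note that $1+f(0)$ equals $p_0/(1+g(0))$ divided by its mean. By (a), $(1+g(0))^{-1}=1-g(0)+O(m(0)^2e^{|w|})$. H\"older's inequality gives the first estimate. Duhamel's formula for $f$ then gives the second.
\end{proof}

\subsection{Linearization and the characteristic equation}

Since the fields are real, it suffices to treat modes $k\ge0$. Put $\phi_k=\sin(2\pi k/l)/(2\pi k/l)$, $\phi_0=1$, $a_k=a\phi_k$, and $\Pi z=\langle(M+w)(f+g)\rangle$. On mode $k$, the equation $\dot z=\Lambda z$ reads
\begin{equation}
\dot f=L_kf+\tfrac12vw,\qquad -\dot g=L_k^*g+\tfrac12vw,\qquad v=a_k\Pi z.\label{eq:lin}
\end{equation}
This is the linearization of Ref.~\onlinecite{gh} in new variables. The homogeneous boundary conditions are $f(0)+g(0)=0$ and $g(T)=0$.

Let $\hat F(\omega)=\int e^{i\omega t}F(t)\,dt$ and $K_q(t)=\exp[-q^2(|t|-1+e^{-|t|})]$. For $k\ge1$ and $t\ge0$ we have $\langle e^{tL_k}1\rangle=K_q(t)$. Since $L_k1=-iqw$, it follows that $\langle e^{tL_k}w\rangle=iK_q'/q$ and $\langle we^{tL_k}w\rangle=-K_q''/q^2$. For $|\im\omega|<\beta_0$, the number $-i\omega$ is therefore an eigenvalue exactly when $D_k(\omega)=0$, where
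\begin{equation}
D_k(\omega)=1-\frac{a_k}{2}\,\frac{\omega}{q}\Big(\frac{\omega}{q}+M\Big)\hat K_q(\omega)\quad(k\ge1),\qquad
D_0(\omega)=1-\frac{a}{1+\omega^2}.\label{eq:D}
\end{equation}
On the real axis these functions are real and tend to $1$ at infinity, and $D_0>0$.

For $h\ne13/2$, let $r_c$ be the supremum of the $r$ for which some $D_k$ has a real zero. To see that it is finite, note that $|K_q'|\le q$ and that $K_q''$ changes sign once on $t>0$. Hence $\|K_q'\|_{L^1}=2$ and $\|K_q''\|_{L^1}\le4q$. So $|1-D_k|\le|a|(2+M)/q$ on the real axis, and this tends to zero as $r\to\infty$. To see that $r_c>0$, let $r\to0$. Then $M/\kappa\to\infty$ and $\kappa^2\hat K_\kappa(\pm\kappa^2)\to1$, so one of $D_1(\pm\kappa^2)$ becomes negative. By continuity, $\min_{k,\omega}D_k(\omega)=0$ at $r=r_c$.

\begin{definition}
The transition is simple if, at $r=r_c$, exactly one pair $(k_*,\omega_*)$ with $k_*\ge1$ and $\omega_*\in\mathbb R$ satisfies $D_{k_*}(\omega_*)=0$, and both $\partial_\omega^2D_{k_*}$ and $\partial_rD_{k_*}$ are nonzero there.
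\end{definition}

Both derivatives are then positive. This is the type of collision seen numerically in Ref.~\onlinecite{gh}, with $k_*=1$.

\begin{lemma}\label{lem:generic}
For every $l>2$, the transition is simple for Lebesgue-almost every $(h,\sigma)\in(4,\infty)\times(0,\infty)$.
\end{lemma}

\begin{proof}
Fix the sign of $a$, and set
\[
F_k(y)=\tfrac12\operatorname{sgn}(a)\,\phi_k\,y\,\hat K_{k\kappa}(k\kappa y),\qquad
F^*(\kappa,M)=\max_{k\ge1,\ y\in\mathbb R}(y+M)F_k(y).
\]
The maximum is positive. Locally in $(\kappa,M)$ it is attained in a compact set, so $F^*$ is locally Lipschitz. At $r_c$ we have $|a|F^*=1$, and the real zeros of the $D_k$ correspond to the maximizers.

Fix $\kappa$. The function $F^*$ is convex in $M$, hence differentiable outside a countable set. Where it is differentiable, all maximizers have $F_k(y)=\partial_MF^*$, and so they share the same $y$. Two different $k$ can then tie only at a zero of the analytic function $F_k-F_{k'}$. This function is not identically zero, because $K_q(t/q)$ decays like $e^{-q|t|}$.

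A maximizer satisfies $M=M_k(y):=-y-F_k(y)/F_k'(y)$, and it is degenerate only if $M_k'(y)=0$. The meromorphic function $M_k$ is nonconstant, since $M_k(y)\sim-2y$ near zero. Ties and degeneracies thus occur for only countably many $(k,y)$, each of which determines $M$. By Fubini's theorem, the maximizer is unique and nondegenerate outside a null set of $(\kappa,M)$.

The threshold values of $(\kappa,M)$ determine, in turn, $a$, $h$, $\xi$, $s$, $r_c$ and $\sigma$ through locally Lipschitz maps. The exceptional $(h,\sigma)$ therefore form a null set too.

Finally, fix $h$ and $k$. The set $\{(\omega,r,\sigma):D_k=0\}$ is a smooth surface, because $(r,\sigma)\mapsto(\kappa,M)$ is a diffeomorphism and $\partial_MD_k\ne0$ on this set. The points where $\partial_\omega D_k=\partial_rD_k=0$ are the critical points of $\sigma$ on the surface. Sard's and Fubini's theorems finish the proof.
\end{proof}

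\section{The game on a finite horizon}

\subsection{Absence of bifurcation from the ordered state}

Let $(\cdot,\cdot)$ be the inner product of $L^2(\gamma)$, conjugate-linear in its first argument. On a mode $k\ge1$, define
\begin{equation}
Q(f,g)=\re(g,L_k^{-1}f)-\frac{1}{Mq}\im(g,f).\label{eq:Q}
\end{equation}
This definition uses the nonzero mean speed of the ordered state. On a single mode, $\mathcal R(f,g)=(\bar g,\bar f)$. Since $L_k^*$ is the complex conjugate of $L_k$, the form $Q$ is invariant under $\mathcal R$. It is also invariant under translations.

\begin{lemma}\label{lem:Q}
(a) For $k\ge1$, $Q$ is constant along solutions of Eq.~(\ref{eq:lin}).

(b) Let $z$ be a nonzero solution of Eq.~(\ref{eq:lin}) with $f(0)+g(0)=0$. Suppose that it is defined on $[0,T]$ with $g(T)=0$, or on $[0,\infty)$ with polynomial growth. Then $k\ge1$ and $Q(z(0))>0$.
\end{lemma}

\begin{proof}
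We have $L_k^{-1}w=i/q$ and $(L_k^*)^{-1}w=-i/q$. On differentiating, the terms containing $L_k$ cancel, and
\[
\frac{d}{dt}(g,L_k^{-1}f)=\frac{i}{2q}\big(v\overline{\langle g\rangle}-\bar v\langle f\rangle\big),\qquad
\frac{d}{dt}(g,f)=\frac12\big(v\overline{\langle wg\rangle}-\bar v\langle wf\rangle\big).
\]
Hence $\dot Q=\im(\bar v\,\Pi z)/(2Mq)$. This is zero because $v=a_k\Pi z$ with $a_k$ real.

For (b), first let $k=0$. Then $n=\langle w(f+g)\rangle$ satisfies $\dot n=\langle w(g-f)\rangle$ and $\ddot n=(1-a)n$, with $n(0)=0$. So $n$ is a multiple of $\sinh(\sqrt{1-a}\,t)$. Either the final condition $\dot n(T)=-n(T)$ or polynomial growth forces $n=0$. Then $v=0$ and $z=0$, a contradiction.

Now let $k\ge1$ and $F=(L_k^*)^{-1}g(0)$. Since $f(0)=-g(0)$,
\[
Q(z(0))=-\re(F,L_k^*F)=\langle|\partial_wF|^2\rangle .
\]
Solving for $g$, with $T=\infty$ in the second case, gives
\[
F(w)=-\frac{i}{2q}\int_0^Tv(t)\,(e^{tL_k^*}1)(w)\,dt
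=-\frac{i}{2q}\int_0^Tv(t)\,\chi(t)\,e^{iq(1-e^{-t})w}\,dt ,
\]
where $\chi(t)=(e^{tL_k^*}1)(0)$ is positive and decays exponentially. In the variable $1-e^{-t}$, this is the Fourier transform of an integrable function. If $F$ were constant, it would vanish by the Riemann--Lebesgue lemma. That would imply $v=0$ and $z=0$. Hence $Q(z(0))>0$.
\end{proof}

\begin{theorem}\label{thm:linear}
Let $l>2$, $h>4$ and $\sigma>0$, and let the terminal cost be $H_\xi$. Then $1-\mathcal K_T$ is invertible for every $r>0$ and $T>0$. Given $T_0$ and a compact range of $r$ in $(0,\infty)$, there are $\delta,C>0$ such that every equilibrium with $T\le T_0$ and $\|j\|_\infty\le\delta$ satisfies $\|j\|_\infty\le C\epsilon$. In particular, with $p_0=1$, no branch of equilibria bifurcates from the ordered state as $r$ or $T$ varies.
\end{theorem}

\begin{proof}
A fixed point of $\mathcal K_T$ gives, in each mode, a solution of Eq.~(\ref{eq:lin}) with $f(0)+g(0)=0$ and $g(T)=0$. If this solution were nonzero, Lemma \ref{lem:Q} would give $0<Q(z(0))=Q(z(T))=0$. The Fredholm alternative now yields invertibility.

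The inverses are uniformly bounded. Otherwise there would be $(r_n,T_n)\to(r,T)$ and $\|j_n\|_\infty=1$ with $j_n-\mathcal K_{T_n}j_n\to0$. Here $T>0$, because $\|\mathcal K_{T_n}\|=O(T_n)$. By equicontinuity, a subsequence would converge to a nonzero fixed point of $\mathcal K_T$. The estimate now follows from Eq.~(\ref{eq:expand}).
\end{proof}

Thus the ordered state is stable in the finite-horizon sense of Briani and Cardaliaguet \cite{bc} on both sides of $r_c$. The neighborhood in Theorem \ref{thm:linear} could, however, shrink as $T\to\infty$. We next rule this out near $r_c$.

\subsection{Reduction near the critical control cost}

From now on the transition is simple and $r$ is close to $r_c$. Constants do not depend on $r$ or $T$. In any strip $|\im\omega|\le\beta'<\beta_0$ we have $|D_k-1|\le C|a_k|$, and $D_k\to1$ at infinity. Since $a_k\to0$, we can fix $\beta<\beta_0/4$ so that, at $r_c$, the only zero of the $D_k$ in $|\im\omega|\le3\beta$ is the double zero of $D_{k_*}$. For nearby $r$ it splits into $\omega_r\pm\sqrt\mu$, where $\omega_r$ and $\mu$ are real and
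\begin{equation}
\mu=(c_0+o(1))(r_c-r),\qquad c_0=2\partial_rD_{k_*}/\partial_\omega^2D_{k_*}>0.\label{eq:mu}
\end{equation}

On mode $k$, the operator $\Lambda$ is a rank-one perturbation of $\diag(L_k,-L_k^*)$. Let $R_0$ be the resolvent of the latter at $\lambda=-i\omega$, and let $e_0=\frac12(w,-w)$. Then $D_k=1-a_k\Pi R_0e_0$, and
\begin{equation}
(\lambda-\Lambda)^{-1}=R_0+\frac{a_k}{D_k(\omega)}\,(R_0e_0)\,\Pi R_0 .\label{eq:resolvent}
\end{equation}
Each eigenvalue in the strip has the single eigenvector $R_0e_0$. By the Weinstein--Aronszajn formula \cite{kato}, its algebraic multiplicity is the order of the zero of $D_k$. So the Riesz projection $P_c$ for the strip has a range $Z_c\cong\mathbb C^2$, on which $\Lambda$ is a Jordan block at $r_c$.

Let $\Gamma(t)$ be the inverse Laplace transform of the resolvent, taken along $\re\lambda=-3\beta$ for $t>0$ and along $\re\lambda=3\beta$ for $t<0$. The term $R_0$ contributes $\diag(S_-(t),0)$ for $t>0$ and $\diag(0,-S_+(-t))$ for $t<0$. By Eq.~(\ref{eq:semigroup}) and Plancherel's theorem, the vector $R_0e_0\in Z^+$ and the functional $\Pi R_0$ on $Z^-$ are square integrable along these lines, uniformly in $k$. The second term of Eq.~(\ref{eq:resolvent}) therefore contributes a compact operator $Z^-\to Z^+$, continuous in $r$, of norm at most $C|a_k|e^{-3\beta|t|}$. Taking the orthogonal sum over modes,
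\begin{equation}
\|\Gamma(t)\|_{Z^+\to Z^+}+|t|^{1/2}\|\Gamma(t)\|_{Z^-\to Z^+}\le Ce^{-3\beta|t|},\qquad \|e^{t\Lambda}P_c\|_{Z^-\to Z^+}\le Ce^{\beta|t|/4}.\label{eq:green}
\end{equation}
The operators $P_s=\Gamma(0+)$ and $P_u=-\Gamma(0-)$ are norm-continuous in $r$. They differ from $\diag(1,0)$ and $\diag(0,1)$ by compact operators. The residue theorem gives $P_s+P_c+P_u=1$ and $P_c\Gamma=\Gamma P_c=0$.

Suppose $\dot z=\Lambda z+n(t)$ on $[0,T]$. Extend $z$ by zero and take Laplace transforms. For all real $t\ne0,T$ this gives
\begin{equation}
(1-P_c)z(t)=\Gamma(t)z(0)-\Gamma(t-T)z(T)+\int_0^T\Gamma(t-\tau)n(\tau)\,d\tau .\label{eq:rep}
\end{equation}
Applied to the decaying solutions $\Gamma(t)z$ on half-lines, it shows that $P_uP_s=P_sP_u=0$. Hence $P_s,P_c,P_u$ are complementary projections. We denote their ranges by $Z_s,Z_c,Z_u$.

On $Z_c$, the operator $\Lambda+i\omega_r$ anticommutes with $\mathcal R$ and has square $-\mu$. Choose $e_2\in Z_c$, continuous in $r$ and not an eigenvector, with $\mathcal Re_2=-e_2$. Put $e_1=(\Lambda+i\omega_r)e_2$, and write $P_cz=Ae_1+Be_2$. Translations multiply $(A,B)$ by a phase, and $\mathcal R(A,B)=(\bar A,-\bar B)$. We write $Q(A,B)$ for the form (\ref{eq:Q}) on $Z_c$, evaluated at $r=r_c$.

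At $r=r_c$, the two boundary conditions define the subspaces
\[
\Ein=\{z:f+g=0,\ P_uz=0\},\qquad \Efin=\{z:g=0,\ P_sz=0\}.
\]
Their defining maps are compact perturbations of maps that are bounded below. Such maps have closed range and finite-dimensional kernel \cite{kato}. Hence, as $r\to r_c$,
\begin{equation}
\begin{aligned}
\dist(z,\Ein)&\le C(\|f+g\|+\|P_uz\|)+o(1)\|z\|,\\
\dist(z,\Efin)&\le C(\|g\|+\|P_sz\|)+o(1)\|z\|.
\end{aligned}\label{eq:closed}
\end{equation}

\begin{lemma}\label{lem:boundary}
A nonzero element of $\Ein$ has $B\ne0$ and $Q(A,B)>0$. A nonzero element of $\Efin$ has $B\ne0$ and $Q(A,B)=0$.
\end{lemma}

\begin{proof}
We argue mode by mode. An element $z$ of $\Ein$ starts the solution $e^{t\Lambda}P_cz+\Gamma(t)z$ on $[0,\infty)$. Letting $t\to\infty$ in Lemma \ref{lem:Q}(a) gives $Q(z)=Q(P_cz)$. By Lemma \ref{lem:Q}(b), only the mode $k_*$ is present, and $Q(A,B)>0$. Conservation also shows that $Q(t,1)$ is independent of $t$. So $Q(1,0)=0$, and hence $B\ne0$.

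Similarly, an element of $\Efin$ ends a solution on $(-\infty,0]$, and $Q(A,B)=0$ because $g(0)=0$. Suppose $B=0$. Then $v(t)$ decays exponentially as $t\to-\infty$, apart from a multiple of $e^{-i\omega_*t}$ in mode $k_*$. For $t>0$ set $v=0$, $g=0$ and $f(t)=e^{tL_k}f(0)$. The function $n=v-a_k\Pi z$ vanishes for $t<0$ and decays exponentially for $t>0$. Just below the real axis, $\hat n=D_k\hat v$.

The function $\hat v$ is holomorphic near the closed lower half-plane, except possibly for a simple pole at $\omega_*$ when $k=k_*$. In that case $\hat n(\omega_*)=0$, because the zero of $D_{k_*}$ is double. Thus $\hat n(\omega)\overline{\hat v(\bar\omega)}$ is holomorphic near the closed upper half-plane, and tends to zero at infinity there. On the real axis it equals $D_k|\hat v|^2$, which is real. By Schwarz reflection and Liouville's theorem it vanishes. Hence $v=0$ and $z=0$.
\end{proof}

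We now construct the center manifold by the usual contraction \cite{vi}. Let $N_\delta$ be $N$ composed with the radial retraction onto the ball of radius $\delta$ in $Z^+$. It respects both symmetries and has Lipschitz constant $C\delta$. Until $\delta$ is fixed, constants are independent of it. For small $\delta$ and $\zeta_0\in Z_c$, Eq.~(\ref{eq:green}) makes
\[
z^c(t)=e^{t\Lambda}\zeta_0+\int_0^te^{(t-\tau)\Lambda}P_cN_\delta(z^c(\tau))\,d\tau+\int_{\mathbb R}\Gamma(t-\tau)N_\delta(z^c(\tau))\,d\tau
\]
a contraction in the norm $\sup e^{-\beta|t|}\|z^c(t)\|$. Its solution is Lipschitz in $\zeta_0$. By uniqueness, $z^c(t)=\zeta(t)+\Psi(\zeta(t))$, where $\zeta=P_cz^c$ and $\Psi(\zeta_0)$ is the last integral at $t=0$. Consequently
\begin{equation}
|\zeta(t)|\le Ce^{\beta|t-\tau|}|\zeta(\tau)|,\qquad
\|\Psi(\zeta)-\Psi(\zeta')\|\le C\min(\delta,|\zeta|+|\zeta'|)\,|\zeta-\zeta'|.\label{eq:psi}
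\end{equation}
After removal of the phase $e^{-i\omega_rt}$, the coordinates $\zeta=(A,B)$ satisfy
\begin{equation}
\dot A=B+n_1(A,B),\qquad \dot B=-\mu A+n_2(A,B).\label{eq:reduced}
\end{equation}
This system is reversible and commutes with phase rotations. Its nonlinearity vanishes at $0$ and has global Lipschitz constant $C\delta$. On a ball of radius $\varrho\le\delta/C$, the Lipschitz constant is at most $C\varrho^2$. Indeed, the quadratic part of $N$ maps $Z_c$ into the modes $0$ and $2k_*$, which $P_c$ annihilates, and Eq.~(\ref{eq:psi}) controls the remaining terms.

\begin{lemma}\label{lem:shadow}
Let $z$ solve $\dot z=\Lambda z+N_\delta(z)$ on $[0,T]$, with $\delta$ small, and put
\[
\mathcal W(t)=\max\big(\|z(0)\|e^{-2\beta t},\ \|z(T)\|e^{-2\beta(T-t)}\big).
\]
There is a center orbit $z^c$ with $\|z-z^c\|\le C\mathcal W$ and $|P_cz-\zeta|\le C\delta\mathcal W$ on $[0,T]$.
\end{lemma}

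\begin{proof}
Assume $\mathcal W>0$, and let $t_*$ minimize it. Choose $\zeta(t_*)=P_cz(t_*)$, and put $d=z-z^c$ and $\Delta=\sup\|d\|/\mathcal W$. We have $\mathcal W(\tau)=\mathcal W(t)e^{-2\beta|t-\tau|}$ for $\tau$ between $t_*$ and $t$. Integrating the center equation from $t_*$ therefore gives $|P_cd|\le C\delta\Delta\mathcal W$.

At either endpoint, Eq.~(\ref{eq:psi}) gives $\|(1-P_c)d\|\le C\|z\|+C\delta\|d\|$. Also, $\mathcal W(\tau)\le\mathcal W(t)e^{2\beta|t-\tau|}$ for all $t,\tau$. Equation (\ref{eq:rep}), applied to $d$, then gives $\|(1-P_c)d\|\le C(1+\delta\Delta)\mathcal W$. Hence $\Delta\le C$. If $\mathcal W=0$, the same argument with the weight $e^{-2\beta t}$ gives $\Delta\le C\delta\Delta$, so $d=0$.
\end{proof}

Put $\Sigma=\re(\bar AB)$. An \emph{upward crossing} of an orbit is a time at which $\Sigma=0$ and $\dot\Sigma>0$. For $\mu>0$, put $Y=(Y_1,Y_2)=(\sqrt\mu A,B)$.

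\begin{lemma}\label{lem:reflect}
Solutions of Eq.~(\ref{eq:reduced}) have the following properties.

(a) If $\Sigma$ has two zeros, then $|A|$, $|B|$ and $Q$ are periodic, with a common period. Each of them takes the same value at all upward crossings.

(b) For all sufficiently small $c_1>0$, if $0<\mu\le\delta^2$ and $|Y(0)|\le c_1\mu$, then $|Y(t)|\le2|Y(0)|$ for all $t\in\mathbb R$.
\end{lemma}

\begin{proof}
A point with $\Sigma=0$ is fixed by $\mathcal R$ followed by a phase rotation. By uniqueness, $|A|$, $|B|$ and $Q$ are even about each zero of $\Sigma$, and $\Sigma$ is odd. Two zeros at distance $L$ give the period $2L$. If $t_0$ is an upward crossing and $t_0+L$ is the next zero, then all upward crossings lie in $t_0+2L\mathbb Z$. This proves (a).

For (b), use the time variable $\sqrt\mu\,t$. The system becomes
\begin{equation}
Y'=(Y_2,-Y_1)+\tilde n(Y),\label{eq:Y}
\end{equation}
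and $\tilde n$ has Lipschitz constant at most $\eta=Cc_1^2$ on $|Y|\le4c_1\mu$. Write $\tilde\Sigma=\re(\bar Y_1Y_2)$. By the evenness just shown, $\re(\bar Y_i\tilde n_i)$ vanishes where $\tilde\Sigma=0$. Projecting the smaller component of $Y$ produces such a point, of no larger norm, within distance $\sqrt2|\tilde\Sigma|/|Y|$. Hence $|\re(\bar Y_i\tilde n_i)|\le C\eta|\tilde\Sigma|$, and
\[
(|Y_1|^2)'=(2+O(\eta))\tilde\Sigma,\qquad \big|(|Y|^2)'\big|\le C\eta|\tilde\Sigma|.
\]
On an interval where $\Sigma$ keeps its sign, the variation of $|Y|^2$ is thus at most $C\eta\sup|Y|^2$, whatever the length of the interval.

If $\Sigma\equiv0$, then $|Y|$ is constant. Otherwise, the closure of any component of $\{\Sigma\ne0\}$ covers $\mathbb R$ under repeated reflection in its endpoints, and $|Y|$ is invariant under these reflections. Take such a closure containing $0$. A continuity argument on it proves (b).
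\end{proof}

\subsection{The lower bound on the seed}

\begin{theorem}\label{thm:seed}
Let the terminal cost be $H_\xi$, and suppose that the transition is simple. There are $\delta_0,c,C>0$, depending only on $l,h,\sigma$, such that the following hold for $|r-r_c|\le\delta_0$ and every horizon $T$.

(a) If $p_0=1$, the ordered state is the only equilibrium of amplitude at most $\delta_0$.

(b) If $r<r_c$ and $\epsilon\le c(r_c-r)$, there is an equilibrium of amplitude at most $\delta_0$, and every such equilibrium satisfies
\begin{equation}
\|j\|_\infty\le\frac{C\epsilon}{\sqrt{r_c-r}}.\label{eq:main}
\end{equation}
Consequently, for $r<r_c$, every equilibrium of amplitude at most $\delta_0$ has a seed
\[
\epsilon\ge\min\big\{c(r_c-r),\ C^{-1}\sqrt{r_c-r}\,\|j\|_\infty\big\}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the two endpoints.} Consider an equilibrium with
\begin{equation}
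|r-r_c|\le\delta,\qquad \epsilon\le\delta,\qquad \sup_t\|z(t)\|\le\delta,\qquad T\ge1/\delta,\label{eq:regime}
\end{equation}
and let $o(1)$ refer to $\delta\to0$. We may assume $z\not\equiv0$. Take the orbit $\zeta$ from Lemma \ref{lem:shadow}, and put $b_0=|\zeta(0)|+\mathcal W(0)$ and $b_T=|\zeta(T)|+\mathcal W(T)$. Then
\[
\|z(t)\|\le C\min\big(b_0e^{2\beta t},\ b_Te^{2\beta(T-t)}\big).
\]
Lemma \ref{lem:pointwise}(b), with $m(t)=C\min(\delta,b_0e^{2\beta t})$, gives $\|f(0)+g(0)\|\le C(\epsilon+\delta b_0)$. Letting $t\uparrow0$ and $t\downarrow T$ in Eq.~(\ref{eq:rep}) gives
\[
\|P_uz(0)\|\le C(\delta+e^{-\beta T})b_0,\qquad \|P_sz(T)\|\le C(\delta+e^{-\beta T})b_T.
\]
By Eq.~(\ref{eq:closed}),
\begin{equation}
\dist(z(0),\Ein)\le C\epsilon+o(1)b_0,\qquad \dist(z(T),\Efin)\le o(1)b_T.\label{eq:near}
\end{equation}
By Lemma \ref{lem:boundary}, $P_c$ is injective on these two finite-dimensional spaces. Hence $\|z(0)\|\le C(|\zeta(0)|+\epsilon)+o(1)b_0$ and $\|z(T)\|\le C|\zeta(T)|+o(1)b_T$. From the definition of $\mathcal W$,
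\[
b_0\le C(|\zeta(0)|+\epsilon+e^{-2\beta T}b_T),\qquad b_T\le C(|\zeta(T)|+e^{-2\beta T}b_0).
\]
By Eq.~(\ref{eq:psi}), $|\zeta(0)|$ and $|\zeta(T)|$ differ by a factor of at most $Ce^{\beta T}$. Therefore
\begin{equation}
b_0\le C(|\zeta(0)|+\epsilon),\quad b_T\le C(|\zeta(T)|+e^{-2\beta T}\epsilon),\quad \sup\|z\|\le C(\sup|\zeta|+\epsilon).\label{eq:sizes}
\end{equation}

\emph{Step 2: comparison of the endpoints.} We claim that, for all small $\delta$, Eq.~(\ref{eq:regime}) implies $|\zeta(0)|\le\epsilon/\delta$. Otherwise there is a sequence of equilibria with $\delta\to0$ and $\epsilon<\delta|\zeta(0)|$. Along it, Eqs.~(\ref{eq:psi}) and (\ref{eq:sizes}) give $b_0\le C|\zeta(0)|$ and $b_T\le C|\zeta(T)|$.

Along a subsequence, $\zeta(\cdot)/|\zeta(0)|$ and $\zeta(T+\cdot)/|\zeta(T)|$ converge in $C^1_{\rm loc}(\mathbb R)$ to nonzero solutions of $\dot A=B$, $\dot B=0$. By Eq.~(\ref{eq:near}) and Lemma \ref{lem:shadow}, their initial values lie in $P_c\Ein$ and $P_c\Efin$, respectively. By Lemma \ref{lem:boundary}, both limits have $B\ne0$. Each thus has an upward crossing, since $\Sigma(t)=\Sigma(0)+|B|^2t$. The ratio $Q/|B|^2$ is a positive constant on the first limit and zero on the second.

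Late in the sequence, the single orbit $\zeta$ therefore has two upward crossings with different values of $Q/|B|^2$. This contradicts Lemma \ref{lem:reflect}(a) and proves the claim. We now fix such a $\delta$.

\emph{Step 3: conclusion.} Choose $\delta_0\le\delta$ so small that Theorem \ref{thm:linear} covers all $T\le1/\delta$, and that $|\mu|\le\delta^2$. By Lemma \ref{lem:pointwise}(b), we can also arrange that $\epsilon,\|j\|_\infty\le\delta_0$ implies $\sup\|z\|\le\delta$. Steps 1 and 2 then apply whenever $T\ge1/\delta$.

If $\epsilon=0$, they give $\zeta\equiv0$ and $z\equiv0$, which proves (a). In case (b) with $c$ small, they give $|Y(0)|\le C\epsilon\le c_1\mu$. By Lemma \ref{lem:reflect}(b), $\sup|\zeta|\le C\epsilon/\sqrt\mu$. Equations (\ref{eq:mu}) and (\ref{eq:sizes}) now give Eq.~(\ref{eq:main}).

For existence, reduce $c$ so that the right side of Eq.~(\ref{eq:main}) is less than $\delta_0$. The compact maps $\mathcal F(\cdot,1+\tau(p_0-1))$, $0\le\tau\le1$, then have no fixed point with $\|j\|_\infty=\delta_0$. At $\tau=0$, the only fixed point in the ball is $0$, and it is nondegenerate by Theorem \ref{thm:linear}. The Leray--Schauder degree is therefore $\pm1$, and there is a fixed point at $\tau=1$.
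\end{proof}

\subsection{Travelling waves and sharpness of the bound}

We write $\asymp$ for equality up to positive factors depending only on $l,h,\sigma$.

\begin{theorem}\label{thm:sharp}
Suppose that the transition is simple. There are $c,C>0$ such that the following hold for $0<r_c-r\le c$ and $0<b\le c(r_c-r)$.

(a) The MFG equations have a spatially inhomogeneous travelling wave with $\|j\|_\infty\asymp b/\sqrt{r_c-r}$.

(b) There are arbitrarily long horizons on which, for a suitable initial density, the game with terminal cost $H_\xi$ has an equilibrium with $\epsilon\le Cb$ and $\|j\|_\infty\asymp b/\sqrt{r_c-r}$.
\end{theorem}

\begin{proof}
At $r_c$ we have $\phi_{k_*}\Pi e_1\ne0$, since otherwise $\diag(L_{k_*},-L_{k_*}^*)$ would have an imaginary eigenvalue. So whenever $A$ and $\|z-Ae_1\|/|A|$ are small, $j$ is nonconstant in $\theta$ and $\sup_\theta|j|\asymp|A|$.

(a) The point $Y=b(\cos\vartheta,i\sin\vartheta)$ is fixed by $\mathcal R$. The vector field (\ref{eq:Y}) at this point therefore has the form $(iF_1,F_2)$, with $F_1,F_2$ real. It is a real multiple of $iY$ exactly when
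\[
0=F_1\sin\vartheta+F_2\cos\vartheta=-b\cos2\vartheta+O(\eta b).
\]
This equation has a root near $\pi/4$. The corresponding orbit is a uniform phase rotation, with $|A|\asymp b/\sqrt\mu$ and $|B|\le b$. The cutoff is inactive on it, so $z^c$ is a travelling wave of Eqs.~(\ref{eq:fg}). By Lemma \ref{lem:pointwise}(a), $1+f$ and $1+g$ are positive. They therefore define a density and a relative value function.

(b) We first show that $z\mapsto(g,B)$ is an isomorphism from $Z_c\oplus Z_u$ to $X^+\times\mathbb C$. Consider the operator that sends $z$ to the first component of $P_sz$ and the second component of $P_uz$. It is a compact perturbation of the identity, so it has index zero. It is the direct sum of $f|_{Z_s}$, $g|_{Z_u}$ and the zero map on $Z_c$, which has real dimension four. The first two maps are exchanged by $\mathcal R$, so each has index $-2$. Hence $(g,B)$ has index zero on $Z_c\oplus Z_u$. It is injective at $r_c$ by Lemma \ref{lem:boundary}. By continuity of the projections, its inverse is uniformly bounded near $r_c$.

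For $t\le0$, consider
\[
z(t)=\big(e^{t\Lambda}P_c-\Gamma(t)\big)z_1+\int_0^te^{(t-\tau)\Lambda}P_cN_\delta(z(\tau))\,d\tau+\int_{-\infty}^0\Gamma(t-\tau)N_\delta(z(\tau))\,d\tau .
\]
Here $\Gamma(0)$ means $\Gamma(0-)$, and $z_1\in Z_c\oplus Z_u$ is chosen so that the right side has $(g,B)=(0,b)$ at $t=0$. With $\delta$ fixed small enough, this is a contraction in the norm $\sup e^{\beta t}\|z(t)\|$. Its solution satisfies $\|z(t)\|\le Cbe^{-\beta t}$.

Apply Lemma \ref{lem:shadow} on $[-T,0]$, and let $T\to\infty$ along a subsequence. We obtain a center orbit, with coordinates $\zeta=(A,B)$, such that
\[
\|z(t)-z^c(t)\|\le Cbe^{2\beta t},\qquad |A(0)|\le Cb,\qquad |B(0)|\asymp b.
\]
Lemma \ref{lem:reflect}(b) gives $\|z\|\le Cb/\sqrt\mu$, so the cutoff is inactive.

By Eq.~(\ref{eq:Y}), for $|\sqrt\mu\,t|\le\pi$ the orbit $Y$ stays within $C(\eta+\sqrt\mu)b$ of $B(0)(\sin\sqrt\mu t,\cos\sqrt\mu t)$. Thus $|A|$ reaches a size $\asymp b/\sqrt\mu$, and $\Sigma$ has at least two zeros. By Lemma \ref{lem:reflect}(a), $|A|$ and $|B|$ are periodic. Hence $|\zeta(t_n)|\le Cb$ along a sequence $t_n\to-\infty$.

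Now apply Lemma \ref{lem:pointwise}(a) to both $f$ and $g$, with $m(t)=Cb\min(\mu^{-1/2},e^{\beta|t-t_n|})$. It shows that $p$ is positive and that $|\log p(t_n)|\le Cb(1+|w|)$. The restriction of the solution to $[t_n,0]$ is therefore an equilibrium with seed at most $Cb$. For large $n$ it has the stated amplitude.
\end{proof}

\section{Conclusions and Discussion}

With the terminal cost $H_\xi$, the collision of eigenvalues at $r_c$ causes no bifurcation from the ordered state on any finite horizon. When the collision is simple, small travelling waves exist just below $r_c$. Within a fixed neighborhood of the ordered state, however, an amplitude of order $\sqrt{r_c-r}$ requires a seed of order $r_c-r$, and this order cannot be improved. In particular, for fixed $r$ slightly below $r_c$, these equilibria return to the ordered state as $\epsilon\to0$, however fast $T\to\infty$. The analogy with the instability of the Czir\'ok model therefore extends to the existence of small waves, but not to their spontaneous formation.

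These results do not contradict the waves computed in Ref.~\onlinecite{gh}. They show that, under our terminal condition, a small wave seen on a long horizon near $r_c$ must be sustained by a finite perturbation of the initial density.

Three questions remain open. We have not excluded equilibria of large amplitude that start from the ordered state. The estimate uniform in $T$ is proved only near a simple transition, where a single wave number is critical. Finally, the vanishing of $Q$ at the final time uses the terminal cost $H_\xi$, and we have not treated other choices, including zero terminal cost.

\end{document}
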